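\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathcal Z}
\newcommand{\UU}{\mathcal U}
\newcommand{\KL}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\tz}{\tilde z}
\newcommand{\veps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\divv}{div}
\DeclareMathOperator{\sep}{sep}

\title{On the last iterate of Wasserstein ascent-descent dynamics and the role of diffuse data in its convergence}
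\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Wasserstein ascent-descent dynamics for adversarial training. The known global guarantees for these dynamics concern time averages, which are too large to store, and in finite games the dynamics are known to cycle. We show that when the data have a density the last iterate converges to an exact Nash equilibrium. This holds for every adversarial budget, without entropic regularization, optimism or separation of time scales. We prove it for infinitely wide shallow networks with a strongly convex loss and, under a nondegeneracy condition that is void for finite ensembles, for bilinear payoffs. For the system with $n$ data points and finitely many frozen particles, we prove that the last iterate is within $O(t^{-1/4}+(\log n/n)^{1/3})$ of the equilibrium at all times $t$, and that both exponents are optimal.
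\end{abstract}

\maketitle

\section{Introduction}

\subsection{The problem}

Adversarial training asks a model to perform well on every perturbation of the data that an adversary can afford. In the formulation of Garc\'ia Trillos and Garc\'ia Trillos \cite{GT}, with a quadratic cost for perturbations, it is the game
\begin{equation}\label{eq:game}
\min_{\nu\in\mathcal P(\Theta)}\ \max_{\pi\in\Pi}\ \UU(\pi,\nu),\qquad
\UU(\pi,\nu):=\int\big[\ell(h_\nu(\tz),\tz)-c_a|z-\tz|^2\big]\,d\pi(z,\tz)+\int R\,d\nu .
\end{equation}
The learner chooses a distribution $\nu$ of parameters, which defines the function $h_\nu:=\int\Phi(\theta,\cdot)\,d\nu(\theta)$. The adversary chooses $\pi$ in the set $\Pi$ of probability measures on $\Z\times\Z$ whose first marginal is the data distribution $\mu$. The smaller $c_a>0$ is, the larger the adversary's budget. A pair $(\pi,\nu)$ is a Nash equilibrium exactly when
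\[
\Gap(\pi,\nu):=\sup_{\pi'\in\Pi}\UU(\pi',\nu)-\inf_{\nu'\in\mathcal P(\Theta)}\UU(\pi,\nu')
\]
vanishes.

The paper \cite{GT} introduces ascent-descent dynamics $(\pi_t,\nu_t)$ for this game and proves that the \emph{time averages} $\bar\pi_t=\frac1t\int_0^t\pi_s\,ds$ and $\bar\nu_t=\frac1t\int_0^t\nu_s\,ds$ become approximate equilibria. Computing $\bar\nu_t$ requires every network met during training, and the experiments in \cite{GT} have to replace it by surrogates. One would like to know whether $\nu_t$, the model that the algorithm actually holds, becomes robust.

There is a good reason to expect that it does not. With finitely many strategies the dynamics reduce to the replicator equation, which is Poincar\'e recurrent in zero-sum games with an interior equilibrium \cite{MPP}. We show that the constraint on the first marginal of $\pi$ changes the answer. The adversary in \eqref{eq:game} is a population of attackers, one for each data point $z$. When $\mu$ has a density, this population damps the cycles.

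\subsection{Motivating examples: shallow networks and randomized predictors}\label{sec:examples}

The first example is the motivating one of \cite{GT}. Write $z=(x,y)$ and $\theta=(a,b)$, and take $\Phi(\theta,z)=a\,f(b\cdot x)$ with $f$ the sigmoid, and $\ell(h,z)=|h-y|^2+\ell_0(z)$. Then $h_\nu$ is a shallow network of infinite width. The terms $\ell_0$ and $R$ can hold confining potentials and weight decay.

The second example is the payoff in the experiments of \cite{GT}; see also \cite{Meunier}. Here $\theta$ is a whole network of any architecture, $\Phi(\theta,z)$ is its loss on $z$, and $\ell(h,z)=h+\ell_0(z)$. The learner predicts with a network drawn from $\nu$. We call this the \emph{bilinear case}, since $\UU$ is affine in each variable.

\subsection{Algorithm}

The first variations of $\UU$ in $\pi$ and in $\nu$ are
\[
g_\nu(z,\tz):=\ell(h_\nu(\tz),\tz)-c_a|z-\tz|^2,\qquad
V_{\pi,\nu}(\theta):=\int\partial_h\ell(h_\nu(\tz),\tz)\,\Phi(\theta,\tz)\,d\pi+R(\theta).
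\]
Put $g_t:=g_{\nu_t}$ and $V_t:=V_{\pi_t,\nu_t}$. Given $\kappa>0$ and a transport rate $\eta_t\ge0$, the dynamics of \cite{GT} are
\begin{equation}\label{eq:dyn}
\begin{cases}
\partial_t\pi_t=-\eta_t\divv_{\tz}(\pi_t\nabla_{\tz}g_t)+\kappa\,\pi_t\big(g_t-\int g_t(z,\tz')\,d\pi_t(\tz'|z)\big),\\[2pt]
\partial_t\nu_t=\eta_t\divv_\theta(\nu_t\nabla V_t)-\kappa\,\nu_t\big(V_t-\int V_t\,d\nu_t\big).
\end{cases}
\end{equation}
As in \cite[Section 3]{GT}, solutions are understood in Lagrangian form. Attack particles solve $\dot X_s=\eta_s\nabla_{\tz}g_s(z,X_s)$ with $X_0\sim\pi_0(\cdot|z)$. The measure $\pi_t(\cdot|z)$ is the law of $X_t$ after reweighting by $\exp(\kappa\int_0^tg_s(z,X_s)\,ds)$ and normalizing. The measure $\nu_t$ is obtained in the same way from $-V_s$.

\subsection{Main results}

The set $\Z\subset\R^d$ is a compact convex body with smooth boundary, and $\Z_0$ denotes the convex hull of the support of $\mu$. The set $\Theta\subset\R^p$ is either a compact convex body with smooth boundary or a finite set. If it is finite, the learner has no transport term, densities refer to counting measure, and conditions on derivatives in $\theta$ are dropped.

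\begin{assumption}\label{as:main}
We assume the following.
\begin{enumerate}[(i)]
\item The measure $\mu$ has a bounded density.
\item The functions $\Phi,\ell,R$ are smooth on the whole Euclidean space, and $\ell$ is convex in $h$.
\item The features are analytic in the input: for each ball $B$ there is $C$ such that $|\partial_z^k\Phi|\le C^{|k|+1}|k|!$ on $\Theta\times B$ for all multi-indices $k$.
\item There is $b_0>0$ such that $\nabla_{\tz}g_\nu(z,\cdot)\cdot\mathbf n\le-b_0$ on $\partial\Z$ and $\nabla V_{\pi,\nu}\cdot\mathbf n\ge b_0$ on $\partial\Theta$, for all $\pi,\nu$ and $z\in\Z_0$. Here $\mathbf n$ is the outer normal.
\item The density of $\nu_0$ and the conditional density $p_0(z,\tz)$ of $\pi_0\in\Pi$ are positive and $C^1$ on $\Theta$ and on $\Z\times\Z$, respectively.
\item The rate $\eta$ is continuous and $\bar\eta:=\int_0^\infty\eta_t\,dt<b_0/(L_1L_2)$. Here $L_1$ bounds the gradients, and $L_2$ the Hessians, of the functions $g_\nu(z,\cdot)$ and $V_{\pi,\nu}$.
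\end{enumerate}
\end{assumption}

Condition (iv) keeps the particles in the domains. As in \cite{GT}, it can be arranged for any $c_a$ by adding confining potentials to $\ell$ and $R$. We do not assume that $g_\nu(z,\cdot)$ is concave. Condition (vi) is a fixed threshold, whereas reaching accuracy $\epsilon$ in \cite{GT} requires $\bar\eta=O(\epsilon)$.

Under Assumption \ref{as:main}, equilibria exist and all of them share the same attack $\pi^*=(\mathrm{id},T)_\#\mu$, which is deterministic (Lemma \ref{lem:eq}). Rates will be expressed through
\[
\delta_t:=\frac1t\Big(\log t+\int_0^ts\,\eta_s\,ds\Big),\qquad t\ge2 .
\]
This quantity tends to zero because $\eta$ is integrable. It is $O(\log t/t)$ if $\eta_t=O(t^{-2})$.

Our first result covers the first example of Section \ref{sec:examples}.

\begin{theorem}[Last iterate, strongly convex loss]\label{thm:1}
Suppose that Assumption \ref{as:main} holds and that $\partial_h^2\ell>0$. Let $(\pi^*,\nu^*)$ be an equilibrium. There are $C,\beta>0$ such that the solution of \eqref{eq:dyn} satisfies, for all $t\ge2$,
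\[
\Gap(\pi_t,\nu_t)+\sup_{\Z}|h_{\nu_t}-h_{\nu^*}|+\int|\tz-T(z)|\,d\pi_t\le C\delta_t^\beta .
\]
\end{theorem}

In the bilinear case neither player's payoff is strictly convex or concave. This is the case in which cycling is expected.

\begin{theorem}[Last iterate, bilinear payoff]\label{thm:2}
Suppose that Assumption \ref{as:main} holds with $\ell(h,z)=h+\ell_0(z)$, that the density of $\mu$ belongs to $BV(\R^d)$, and that $\eta_t=O(t^{-4})$. If $\Theta$ is not finite, suppose also that $V^*:=\int\Phi(\cdot,\tz)\,d\pi^*+R$ has a positive definite Hessian at each of its global minimizers. Then there are an equilibrium $(\pi^*,\nu^*)$ and $C,\beta>0$ such that, for all $t\ge2$,
\[
\Gap(\pi_t,\nu_t)+W_1(\nu_t,\nu^*)+\int|\tz-T(z)|\,d\pi_t\le Ct^{-\beta}.
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm:2} assumes neither uniqueness of $\nu^*$ nor strict complementarity, and $T$ may be discontinuous. If the learner has an equilibrium strategy supported on finitely many points $\theta_i$, the Hessian condition holds after adding to $R$ an arbitrarily small positive multiple of $\prod_i|\theta-\theta_i|^2$.
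\end{remark}

\subsubsection{Finitely many data points and particles}

A training set has no density, so we ask how much of the damping survives. Consider the bilinear case with i.i.d.\ data $z_1,\dots,z_n$, with $M$ networks $\theta_k$, and with $N$ attacks $\tz_{ij}$ for each data point. Take $\eta=0$ and $\kappa=1$. The game is then described by the matrices $(G_i)_{jk}=\Phi(\theta_k,\tz_{ij})-c_a|z_i-\tz_{ij}|^2$, where $\ell_0$ and $R$ have been absorbed into $\Phi$. We only require the $G_i$ to be independent copies of a bounded random $N\times M$ matrix $G$, which allows for randomly drawn attacks. Equation \eqref{eq:dyn} becomes
\begin{equation}\label{eq:part}
\dot\omega_{ij}=\omega_{ij}\big((G_i\alpha)_j-\omega_i\cdot G_i\alpha\big),\qquad
\dot\alpha_k=-\alpha_k(q_k-\alpha\cdot q),\qquad q:=\frac1n\sum_{i=1}^nG_i^\top\omega_i ,
\end{equation}
where $\alpha\in\Delta_M$ and $\omega_i\in\Delta_N$ are probability vectors. The robust risk is $F(\alpha):=\E\max_j(G\alpha)_j$, and $F_n$ is its empirical version. The gap of the empirical game is $\Gap_n:=F_n(\alpha)-\min_kq_k$. We write $\sep(x)$ for the difference between the two largest entries of a vector $x$.

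\begin{assumption}\label{as:fin}
There is $C$ such that $\Prob(\sep(G\alpha)\le s)\le Cs$ for all $\alpha\in\Delta_M$ and $s>0$. Moreover, $F$ has a minimizer $\alpha^*$ in the relative interior of $\Delta_M$, near which it is $C^3$ and has a positive definite Hessian along $\Delta_M$.
\end{assumption}

\begin{theorem}[Size of the cycles]\label{thm:3}
Suppose that Assumption \ref{as:fin} holds, fix $k_0>0$, and put $\gamma:=\log n/n$. There is $C$ such that the following holds for all large $n$, with probability at least $1-1/n$. Every solution of \eqref{eq:part} whose initial weights are all at least $k_0$ satisfies, for all $t\ge1$,
\[
|\alpha_t-\alpha^*|\le C\big(t^{-1/4}+\gamma^{1/3}\big),\qquad \Gap_n(t)\le C\big(t^{-1/2}+\gamma^{2/3}\big).
\]
The same holds for $n=\infty$, with expectations in place of sample means and with $\gamma=0$.
\end{theorem}

Both exponents are optimal. Let $z$ be uniform on $[-2,2]$, let $\theta$ and $\tz$ range over $\{-1,1\}$, and take $G_{\tz\theta}=\theta\tz-\frac12|z-\tz|^2$. In terms of $s=\alpha_1-\alpha_{-1}$ we have $\sep(G\alpha)=2|s+z|$ and $F=s^2/4+\mathrm{const}$, so Assumption \ref{as:fin} holds.

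\begin{theorem}[Optimality]\label{thm:4}
In this example, start from $\alpha_\theta\propto e^{\theta u_0}$ and $\omega_{i\tz}\propto e^{\tz a_0}$, where $(a_0,u_0)$ is uniform on $[-1,1]^2$ and independent of the data. There is $C$ such that, for all $t\ge1$ and $\epsilon>0$,
\begin{align*}
\Prob\big(|\alpha_t-\alpha^*|\le\epsilon\,t^{-1/4}\big)&\le C\epsilon&&\text{if }n=\infty,\\
\Prob\big(|\alpha_t-\alpha^*|\le\epsilon\,n^{-1/3}(\log n)^{-2/3}\big)&\le C\epsilon+1/n&&\text{if $n$ is odd and large.}
\end{align*}
In the second case, with probability at least $1-1/n$, $\alpha_t$ has no limit as $t\to\infty$.
\end{theorem}

\begin{remark}
The proof of Theorem \ref{thm:3} also shows that the time average eventually has excess robust risk $O(\log n/n)$. Up to logarithms, the price of not averaging is therefore an excess risk of $n^{-2/3}$ in place of $n^{-1}$.
\end{remark}

\subsection{Literature review}

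The closest works are \cite{GT} and, for bilinear games without a marginal constraint, \cite{DE}. Their global guarantees for Wasserstein--Fisher--Rao dynamics concern time averages. This includes the result of \cite{GT} for small budgets and separated time scales. The class of payoffs in \cite{GT} is broader than ours, as we make essential use of the transport cost.

The last-iterate results that we know of are local or concern other dynamics. Wang and Chizat \cite{WC} prove local exponential convergence of an implicit scheme near a unique, sparse and nondegenerate equilibrium. In \cite{WC2} they show that partial curvature generically gives local convergence in continuous time. With entropic regularization, there is global convergence under separation of time scales \cite{Lu} and local convergence without it \cite{Seo}. In finite games, optimism restores convergence \cite{DP}. For distributionally robust training, \cite{Sinha} obtains stationary points when the budget is small. The recent paper \cite{Brenier26} treats large budgets using the cyclical monotonicity of optimal attacks. Its convergence bound is for an averaged iterate and a loss that is convex in the parameters.

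Private information is a classical way to make equilibria pure \cite{Harsanyi}, and for the quadratic cost this is the mechanism of Brenier's theorem \cite{Brenier}. Stability of purified equilibria under best response dynamics is studied in \cite{ES,Sandholm}. The paper \cite{Zusai} treats more general dynamics with a continuum of types and proves stability in potential games. We are not aware of earlier results of the type of Theorems \ref{thm:2}, \ref{thm:3} and \ref{thm:4}.

Several ideas in our proofs come from elsewhere. A replicator player is a logit best responder to the opponent's time average \cite{HSV}. The energy and the conservation of volume for replicator dynamics are described in \cite{MPP,BP}. The reduced equation in Section \ref{sec:osc} is a form of accelerated mirror descent \cite{SBC,KBB}, whose link with games appears in \cite{WA}. Correcting an energy by a product of position and velocity is standard for such equations; see for instance \cite{ADR}.

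\subsection{Outline}

Section \ref{sec:osc} explains the mechanism and fixes notation. Section \ref{sec:slow} shows that diffuse data slow the adversary down. Theorems \ref{thm:1} and \ref{thm:2} are proved in Section \ref{sec:mf}, and Theorems \ref{thm:3} and \ref{thm:4} in Section \ref{sec:fin}. Section \ref{sec:concl} lists what remains open. Two auxiliary estimates are proved in the appendix.

\section{Damped oscillator interpretation of the dynamics}\label{sec:osc}

The discussion in this section is formal and is not used in the proofs. Consider the bilinear case with $\eta=0$ and $\kappa=1$. Then $\pi_t(\cdot|z)\propto e^{tg_{\bar\nu_t}(z,\cdot)}\pi_0(\cdot|z)$ is almost a best response to $\bar\nu_t$. The learner therefore feels the gradient of the robust risk at $\bar\nu_t$. In a finite game the robust risk has a kink at its minimum. Averaging over diffuse data replaces the kink by a parabola.

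For one mode, with $x=\nu_t-\nu^*$ and $y=t(\bar\nu_t-\nu^*)$, we obtain
\[
\dot y=x,\qquad \dot x=-\lambda y/t .
\]
This is an oscillator whose spring weakens in time. The energy $x^2+\lambda y^2/t$ has derivative $-\lambda y^2/t^2$. On average half of the energy is potential, so the energy decays like $t^{-1/2}$. Thus $|x|\sim t^{-1/4}$ and $|y|\sim t^{1/4}$. Area is conserved, but orbits are unbounded, and so recurrence fails. With $n$ data points the kinks reappear at scale $1/n$. The amplitude $|y|/t\sim t^{-3/4}$ reaches this scale at time $n^{4/3}$, when $|x|\sim n^{-1/3}$, and the damping stops.

\subsection{Notation}

The constants $C,c>0$ do not depend on $t$ or $n$. We write $\la\psi,\sigma\ra=\int\psi\,d\sigma$, we use $\KL(\cdot\|\cdot)$ for relative entropy, and a bar over a time-dependent quantity denotes its time average. Multiplying $\UU$ by a constant and rescaling time preserves our assumptions, so we take
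\[
c_a=\tfrac12,\qquad\kappa=1 .
\]
For a function of $\tz$ we use the seminorm $\|\psi\|:=\sup_\Z|\nabla\psi|+\sup_\Z|\nabla^2\psi|$. For a coupling in $\Pi$, the symbols $\E_z,\Var_z,\Cov_z$ refer to the conditional law given $z$. We set $\Var:=\int\Var_z\,d\mu$ and $\Cov:=\int\Cov_z\,d\mu$. The variance of a vector is the trace of its covariance.

Fix $L_1\bar\eta<\varrho_1<\varrho_2<b_0/L_2$. Let $\Z'$ and $\Z''$ be the convex sets of points of $\Z$ at distance at least $\varrho_1$ and $\varrho_2$, respectively, from $\partial\Z$. Define $\Theta'$ likewise, with $\Theta'=\Theta$ if $\Theta$ is finite.

Let $\mathcal G$ be the closed convex hull of the functions $g_\nu$ in $C^3$. It is compact, and its elements have the form $\varphi(\tz)-\frac12|z-\tz|^2$. Let $g\in\mathcal G$ and $z\in\Z_0$. By Assumption \ref{as:main}(iv), every maximizer of $g(z,\cdot)$ is a critical point at distance at least $b_0/L_2$ from $\partial\Z$. By compactness,
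\begin{equation}\label{eq:collar}
g(z,\tz)\le\max g(z,\cdot)-c\qquad\text{for all }g\in\mathcal G,\ z\in\Z_0,\ \tz\in\Z\setminus\Z'' .
\end{equation}
The same facts hold for averages of the functions $-V_{\pi,\nu}$.

\section{From diffuse data to a slow adversary}\label{sec:slow}

Assumption \ref{as:main} is in force in this section and the next. We first write the solution in Gibbs form.

\begin{lemma}\label{lem:gibbs}
Let $t\ge2$ and $z\in\Z_0$.
\begin{enumerate}[(a)]
\item On $\Z'$, the measure $\pi_t(\cdot|z)$ has a density proportional to $\exp(t\bar g_t+\rho_t+j_t)$. On $\Z_0\times\Z'$,
\[
\|\rho_t\|_{C^2}\le C\int_0^ts\eta_s\,ds,\qquad\|j_t\|_{C^1}\le C,\qquad|\partial_t(\rho_t+j_t)|\le Ct\eta_t .
\]
\item $\int_0^t\la g_s(z,\cdot),\pi_s(\cdot|z)\ra\,ds\ge t\max\bar g_t(z,\cdot)-Ct\delta_t$.
\item $\pi_t(\Z\setminus\Z'\,|\,z)\le Ce^{-ct}$.
\end{enumerate}
The same statements hold for $\nu_t$, with $-V$ and $\Theta'$ in place of $g$ and $\Z'$.
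\end{lemma}

\begin{proof}
Every trajectory in $\Z$ satisfies $|X_s-X_t|\le L_1\int_s^t\eta$. Hence
\begin{equation}\label{eq:anchor}
\Big|\int_0^tg_s(z,X_s)\,ds-t\bar g_t(z,X_t)\Big|\le L_1^2\int_0^ts\eta_s\,ds .
\end{equation}
For $\tz\in\Z'$, the trajectory $X_s(z,\tz)$ with $X_t=\tz$ stays in $\Z$ for $0\le s\le t$, because $L_1\bar\eta<\varrho_1$. A change of variables gives the density in (a), with
\[
\rho_t=\int_0^t\big(g_s(z,X_s)-g_s(z,\tz)\big)\,ds,\qquad j_t=\log p_0(z,X_0)+\log\det\nabla_{\tz}X_0 .
\]
Since $\bar\eta<\infty$, Gronwall's inequality gives $\|X_s-\tz\|_{C^2}\le C\int_s^t\eta$ and $\|\partial_tX_s\|_{C^1}\le C\eta_t$. The determinant is bounded below by Liouville's formula. The bounds in (a) follow.

The normalizing constant is $\mathcal N_t=\int\exp(\int_0^tg_s(z,X_s)\,ds)\,d\pi_0(X_0|z)$. Differentiating in $t$ shows that $\log\mathcal N_t$ is the left side of (b). To obtain (b), integrate $\exp(t\bar g_t+\rho_t+j_t)$ over the ball of radius $(\varrho_2-\varrho_1)/t$ around a maximizer of $\bar g_t(z,\cdot)$.

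By \eqref{eq:collar}, \eqref{eq:anchor} and (b), a trajectory that ends outside $\Z'$ has normalized weight at most $e^{-ct+Ct\delta_t}$. This gives (c), since $\delta_t\to0$. The proof for $\nu_t$ is the same.
\end{proof}

Combining (b) for both players with the convexity of $\UU$ in $\nu$, we get
\begin{equation}\label{eq:regret}
\frac1t\int_0^t\big(\UU(\pi,\nu_s)-\UU(\pi_s,\nu)\big)\,ds\le C\delta_t\qquad\text{for all }\pi\in\Pi,\ \nu\in\mathcal P(\Theta).
\end{equation}

The next lemma is where the density of $\mu$ enters. It says that few data points can hesitate between distant attacks.

\begin{lemma}\label{lem:freeze}
Consider a coupling whose conditional densities on $\Z'$ are proportional to $e^{f+j}$, where $f\in C^1(\Z_0\times\Z')$ and $|j|\le C$. Suppose that $\tz\mapsto\nabla_zf(z,\tz)-t\tz$ is $\frac t2$-Lipschitz for each $z$. Then $\Var(\tz)\le C/t$.
\end{lemma}

\begin{proof}
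The factor $e^j$ changes variances by a bounded factor, so we may take $j=0$. Let $m(z)=\E_z\tz$, and let $\tz'$ be a conditionally independent copy of $\tz$. Then
\[
\divv m(z)=\tfrac12\E_z\big[(\tz-\tz')\cdot(\nabla_zf(z,\tz)-\nabla_zf(z,\tz'))\big]\ge\tfrac t2\Var_z(\tz).
\]
Since $m$ takes values in $\Z$, the divergence theorem gives $\int_{\Z_0}\divv m\,dz\le C$. We conclude because the density of $\mu$ is bounded.
\end{proof}

\begin{corollary}\label{cor:slow}
For $t\ge2$ and $\psi\in C^1(\Z_0\times\Z)$,
\[
\Big|\frac d{dt}\la\psi,\pi_t\ra\Big|\le C\sup|\nabla_{\tz}\psi|\,\Big(\eta_t+\frac1t\Big).
\]
\end{corollary}

\begin{proof}
For large $t$, Lemma \ref{lem:freeze} applies to $f=t\bar g_t+\rho_t$. Together with Lemma \ref{lem:gibbs}(c), it shows that $\Var(\tz)\le C/t$ under $\pi_t$. The derivative equals $\eta_t\la\nabla_{\tz}\psi\cdot\nabla_{\tz}g_t,\pi_t\ra+\Cov(\psi,g_t)$, and the Cauchy--Schwarz inequality concludes.
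\end{proof}

Thus the time scales separate by themselves, although both players use the same rates. We next describe the equilibrium attack. The argument is Brenier's \cite{Brenier}, in a quantitative form that is familiar from the stability theory of optimal maps.

\begin{lemma}\label{lem:eq}
An equilibrium $(\pi^*,\nu^*)$ exists; let $\UU^*$ be its value and $g^*:=g_{\nu^*}$. For $\mu$-a.e.\ $z$, the function $g^*(z,\cdot)$ has a unique maximizer $T(z)$. The only equilibrium attack is $\pi^*=(\mathrm{id},T)_\#\mu$. The measure $\tilde\mu:=T_\#\mu$ is absolutely continuous, and
\begin{equation}\label{eq:stab}
\int|\tz-T(z)|\,d\pi\le C\big(\UU^*-\UU(\pi,\nu^*)\big)^{1/2}\qquad\text{for all }\pi\in\Pi .
\end{equation}
\end{lemma}

\begin{proof}
Existence follows from Sion's minimax theorem. The function $\Psi(z)=\max g^*(z,\cdot)+|z|^2/2$ is convex and Lipschitz on $\R^d$, and each maximizer is a subgradient of $\Psi$ at $z$. Hence the maximizer is unique for a.e.\ $z$, and $T=\nabla\Psi$. Every equilibrium attack is a best response to $\nu^*$, so it equals $(\mathrm{id},T)_\#\mu$.

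Write $g^*=\varphi^*(\tz)-\frac12|z-\tz|^2$. The first order condition reads $z=T(z)-\nabla\varphi^*(T(z))$. Lipschitz maps send null sets to null sets, so $\tilde\mu$ is absolutely continuous.

Let $D(z,\tz)=\max g^*(z,\cdot)-g^*(z,\tz)$, so that $\la D,\pi\ra=\UU^*-\UU(\pi,\nu^*)$. For a signed coordinate vector $e$ and $\tau>0$ we have $\Psi(z+\tau e)\ge\Psi(z)-D+\tau e\cdot\tz$. By convexity, for a.e.\ $z$,
\[
e\cdot(\tz-T(z))\le D/\tau+\partial_e\Psi(z+\tau e)-\partial_e\Psi(z).
\]
The last difference is nonnegative, and its integral along any line parallel to $e$ is at most $2\tau\,\mathrm{Lip}(\Psi)$. Hence $\int|\tz-T(z)|\,d\pi\le C(\la D,\pi\ra/\tau+\tau)$. Optimizing in $\tau$ gives \eqref{eq:stab}.
\end{proof}

\section{Long term behavior of the mean-field equation and exact Nash equilibria}\label{sec:mf}

We begin with what holds for every convex loss. In particular, the last iterate of the adversary always converges.

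\begin{proposition}\label{prop:adv}
For every equilibrium and all $t\ge2$,
\[
\int|\tz-T(z)|\,d\pi_t+\big(\UU(\pi^*,\nu_t)-\UU^*\big)\le C\delta_t^{1/4}.
\]
\end{proposition}

\begin{proof}
Put $D^\nu_s=\UU(\pi^*,\nu_s)-\UU^*\ge0$ and $D^\pi_s=\UU^*-\UU(\pi_s,\nu^*)\ge0$. We may assume that $t$ is large, so that $\tau:=\delta_t^{1/2}\le\frac12$. By \eqref{eq:regret} there is $s\in[(1-\tau)t,t]$ with $D_s^\nu+D_s^\pi\le C\tau$. Moreover, $\int_s^t(\eta_r+1/r)\,dr\le2\delta_t+2\tau$. Corollary \ref{cor:slow} with $\psi=g^*$ then gives $D^\pi_t\le C\tau$, and \eqref{eq:stab} bounds the first term.

The learner's contribution to $\frac d{dr}\UU(\pi_r,\nu_r)$ is $-\eta_r\la|\nabla V_r|^2,\nu_r\ra-\Var_{\nu_r}(V_r)\le0$. The adversary's contribution is bounded by Corollary \ref{cor:slow}. Hence $\UU(\pi_t,\nu_t)\le\UU(\pi_s,\nu_s)+C\tau$. By \eqref{eq:stab}, replacing $\pi_t$ and $\pi_s$ by $\pi^*$ costs at most $C\tau^{1/2}$. Therefore $D^\nu_t\le D^\nu_s+C\tau^{1/2}\le C\tau^{1/2}$.
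\end{proof}

The proposition says that $\nu_t$ does well against the equilibrium attack. It remains to show that it does well against all attacks.

\subsection{The strongly convex case}

We use propagation of smallness from measurable sets \cite{Vessella}, \cite[Theorem 4]{AEWZ}. Suppose that $|\partial^kf|\le C_0^{|k|+1}|k|!$ for all $k$ on a ball $B_{2r}$, and let $E\subset B_r$ have positive Lebesgue measure. Then
\begin{equation}\label{eq:small}
\sup_{B_r}|f|\le C\|f\|_{L^1(E)}^\vartheta ,
\end{equation}
where $C$ and $\vartheta\in(0,1)$ depend only on $C_0$, $r$, $d$ and $|E|$.

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $f_t=h_{\nu_t}-h_{\nu^*}$. The functions $h_\nu$ are uniformly bounded, so $\partial_h^2\ell\ge c$ on their range. Since $\nu^*$ minimizes $\UU(\pi^*,\cdot)$, Proposition \ref{prop:adv} gives
\[
c\int f_t^2\,d\tilde\mu\le\UU(\pi^*,\nu_t)-\UU^*\le C\delta_t^{1/4}.
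\]
The density of $\tilde\mu$ is bounded below on some set $E$ of positive measure. By \eqref{eq:small}, $\sup_\Z|f_t|\le C\delta_t^{\vartheta/8}$. For all $\pi\in\Pi$ and $\nu\in\mathcal P(\Theta)$,
\begin{align*}
\UU(\pi,\nu_t)-\UU(\pi^*,\nu_t)&\le\UU(\pi,\nu^*)-\UU^*+C\sup_\Z|f_t|\le C\sup_\Z|f_t|,\\
\UU(\pi_t,\nu)&\ge\UU^*-C\int|\tz-T(z)|\,d\pi_t .
\end{align*}
With Proposition \ref{prop:adv}, these two inequalities bound the gap.
\end{proof}

\subsection{The bilinear case}

We now assume the hypotheses of Theorem \ref{thm:2}. Here Proposition \ref{prop:adv} says nothing about how $\nu_t$ splits its mass among the minimizers of $V^*$. We have to prove that the damping of Section \ref{sec:osc} takes place.

By Lemma \ref{lem:gibbs}(a), $\rho_t+j_t$ converges uniformly, at rate $O(t^{-2})$, to a Lipschitz function $r$. We extend $r$ to a bounded Lipschitz function on $\R^d\times\Z'$. Let $r^\Theta$ be the corresponding limit for the learner. Define $\Gamma_t[g]\in\Pi$ and $\Lambda_t[V]\in\mathcal P(\Theta')$ by
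\[
\Gamma_t[g](d\tz|z)\propto e^{tg+r}\,d\tz\ \text{ on }\Z',\qquad\Lambda_t[V](d\theta)\propto e^{-tV+r^\Theta}d\theta\ \text{ on }\Theta' .
\]
Then
\begin{equation}\label{eq:TV}
\|\pi_t-\Gamma_t[\bar g_t]\|_{TV}+\|\nu_t-\Lambda_t[\bar V_t]\|_{TV}\le Ct^{-2}.
\end{equation}

The next lemma collects what we need about these couplings. Part (b) is the key estimate. It improves on the Cauchy--Schwarz inequality by almost a factor $t$, and it will show that the concentration of the attacks feeds only a summable amount of energy into the oscillation.

\begin{lemma}\label{lem:kernel}
Let $g\in\mathcal G$, $t\ge2$ and $\psi\in C^2(\Z)$. Under $\Gamma_t[g]$:
\begin{enumerate}[(a)]
\item $\Var(\psi)\le C\|\psi\|^2/t$;
\item $|\Cov(\psi,g)|\le C\|\psi\|\log t/t^2$;
\item $t\Var(\psi)\ge c\int|\nabla\psi|^2\,d\tilde\mu-o(1)\|\psi\|^2$, where $o(1)$ does not depend on $\psi$ and tends to zero as $t\to\infty$ and $\|g-g^*\|\to0$.
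\end{enumerate}
Moreover, $|\la\psi,\Gamma_t[g^*]-\pi^*\ra|\le C\|\psi\|\log t/t$.
\end{lemma}

\begin{proof}
Part (a) follows from Lemma \ref{lem:freeze} with $f=tg$ and $j=r$.

For (b), let $z$ range over a bounded neighborhood of $\Z_0$, and put
\[
\lambda=tg-\log\int_{\Z'}e^{tg+r}\,d\tz,\qquad H(z)=\E_z\lambda,\qquad m(z)=\E_z\tz .
\]
The conditional density is $e^{\lambda+r}$, so the conditional probability of $\{\lambda<-s\}$ is at most $Ce^{-s}$. Also $\lambda\le C\log t$, because $g$ is Lipschitz and $\Z'$ is a convex body. Splitting at $\lambda=-2\log t$, we get
\begin{equation}\label{eq:lam}
\E_z|\lambda|\le C\log t,\qquad\E_z\big[|\tz-m|^2\,|\lambda-H|\big]\le C\log t\,\big(\Var_z(\tz)+t^{-2}\big).
\end{equation}
The functions $H$ and $m$ are Lipschitz, and $\nabla_z\lambda=t(\tz-m)-\E_z\nabla_zr$. Differentiating under the integral gives, for a.e.\ $z$,
\[
\nabla H=t\Cov_z(\tz,\lambda)+O(\log t),\qquad|\nabla m|\le C\big(1+t\Var_z(\tz)\big).
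\]
Expand $\psi$ to first order around $m(z)$ and use \eqref{eq:lam}. Up to errors of size $C\|\psi\|\log t\,(1+t\Var_z(\tz))$, indicated by $\simeq$, we find
\[
t^2\Cov_z(\psi,g)=t\Cov_z(\psi,\lambda)\simeq\nabla\psi(m)\cdot t\Cov_z(\tz,\lambda)\simeq\nabla\psi(m)\cdot\nabla H\simeq\divv_z\big(H\,\nabla\psi(m)\big).
\]
By Lemma \ref{lem:freeze}, the integral of the errors against $\mu$ is at most $C\|\psi\|\log t$. The density of $\mu$ is in $BV$, so the integral of the divergence is at most $C\sup|H\nabla\psi(m)|\le C\|\psi\|\log t$ in absolute value. This proves (b).

For (c), take a smooth $\chi$ with values in $[0,1]$, equal to one on $\Z''$ and supported in the interior of $\Z'$. Integration by parts in $\tz$ gives, for $f\in C^1$,
\[
\E_z[\chi\nabla f]=-\E_z\big[f\,(t\chi\nabla g+\chi\nabla r+\nabla\chi)\big].
\]
Taking for $f$ the components of $\nabla g$ shows that $\E_z[\chi|\nabla g|^2]\le C/t$. Taking $f=\psi-\E_z\psi$ then gives the Cram\'er--Rao type bound
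\[
|\E_z[\chi\nabla\psi]|^2\le Ct\Var_z(\psi).
\]
For $\mu$-a.e.\ $z$, the point $T(z)\in\Z''$ is the unique maximizer of $g^*(z,\cdot)$. Hence $\E_z|\tz-T(z)|\to0$ as $t\to\infty$ and $\|g-g^*\|\to0$. Since $|\E_z[\chi\nabla\psi]-\nabla\psi(T(z))|\le C\|\psi\|\,\E_z|\tz-T(z)|$, dominated convergence gives (c).

The same concentration shows that $\Gamma_t[g^*]\to\pi^*$ weakly. We have $\frac d{dt}\la\psi,\Gamma_t[g^*]\ra=\Cov(\psi,g^*)$, so the last claim follows by integrating (b) from $t$ to $\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
We work with large $t$ and write $\veps=t^{-1/3}$. Adding a constant to $R$, we assume that $\min V^*=0$. Let $\theta_1,\dots,\theta_m$ be the minimizers of $V^*$, let $H_i$ be the Hessians there, and put $\Phi_i=\Phi(\theta_i,\cdot)$. Partition $\Theta$ into the Voronoi cells $\Theta_i$ of these points. Then $V^*\ge c|\theta-\theta_i|^2$ on $\Theta_i$. If $\Theta$ is finite, read $\det H_i=1$ and $\xi_i=e_i=0$ below.

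\smallskip
\emph{Step 1: the limit.} Let $w^0\in\Delta_m$ be proportional to $e^{r^\Theta(\theta_i)}(\det H_i)^{-1/2}$. Given any equilibrium $\nu^*$, let $\mathcal K$ be the set of $w\in\Delta_m$ such that $\sum_iw_i\Phi_i-h_{\nu^*}$ is constant on $\Z$. It is a nonempty polytope, since $\nu^*$ is supported on the $\theta_i$. For each $w\in\mathcal K$, the strategies $\pi^*$ and $\sum_iw_i\delta_{\theta_i}$ are best responses to each other.

Let $w^*$ minimize $\KL(\cdot\|w^0)$ on $\mathcal K$, and from now on take $\nu^*=\sum_iw_i^*\delta_{\theta_i}$. Let $S$ be the support of $w^*$, and let $\mathcal D$ be the span of $\mathcal K-w^*$. As $x\log x$ has slope $-\infty$ at zero, all elements of $\mathcal K$ are supported in $S$. The first order condition at $w^*$ is then
\begin{equation}\label{eq:Iproj}
\sum_{i\in S}x_i\log(w^0_i/w_i^*)=0\qquad\text{for all }x\in\mathcal D .
\end{equation}

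\smallskip
\emph{Step 2: a priori bounds.} Define
\[
Y=t(h_{\bar\nu_t}-h_{\nu^*}),\quad W=t(\bar V_t-V^*),\quad y_i=t(\bar\nu_t(\Theta_i)-w_i^*),\quad\xi_i=t\int_{\Theta_i}(\theta-\theta_i)\,d\bar\nu_t .
\]
By \eqref{eq:regret} and bilinearity,
\[
\Big[\sup_\pi\UU(\pi,\bar\nu_t)-\UU(\pi^*,\bar\nu_t)\Big]+\la V^*,\bar\nu_t\ra+\big[\UU^*-\UU(\bar\pi_t,\nu^*)\big]\le C\frac{\log t}t ,
\]
and the three terms are nonnegative. We use each of them in turn.

We have $\nabla_{\tz}\bar g_t(z,T(z))=\nabla Y(T(z))/t$. A gradient step from $T(z)$, with a small fixed step size, shows that the first term is at least $ct^{-2}\int|\nabla Y|^2d\tilde\mu$. The bound on the second term gives $|\xi|\le C\sqrt{t\log t}$ and, by Taylor expansion,
\begin{equation}\label{eq:Yexp}
\Big\|Y-\sum_iy_i\Phi_i-\sum_i\xi_i\cdot\nabla_\theta\Phi(\theta_i,\cdot)\Big\|\le C\log t .
\end{equation}
The bound on the third term, with \eqref{eq:stab}, gives $\|W\|_{C^2(\Theta)}\le C\sqrt{t\log t}$.

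The sums in \eqref{eq:Yexp} lie in a fixed finite-dimensional space of analytic functions. Since $\tilde\mu$ is absolutely continuous, the seminorms $\|\psi\|$ and $\|\nabla\psi\|_{L^2(\tilde\mu)}$ have the same kernel on that space, so they are equivalent there. Hence
\begin{equation}\label{eq:Y}
\|Y\|\le C\|\nabla Y\|_{L^2(\tilde\mu)}+C\log t\le C\sqrt{t\log t}.
\end{equation}
We set $P=\|Y\|^2/t$ and $\Xi=|\xi|^2/t$.

\smallskip
\emph{Step 3: the adversary's energy.} For $s\in[0,1]$ let $\Gamma^s=\Gamma_t[g^*+sY/t]$, with variance $\Var^s$ and covariance $\Cov^s$. Note that $g^*+Y/t=\bar g_t$. By Lemma \ref{lem:kernel} and \eqref{eq:Y}, uniformly in $s$,
\begin{equation}\label{eq:varY}
cP-C\veps\le\Var^s(Y)\le CP .
\end{equation}
Define
\[
A=\int\log\Big(\int e^{Y}d\Gamma^0(\cdot|z)\Big)d\mu(z)-\la Y,\pi^*\ra=\la Y,\Gamma^0-\pi^*\ra+\int_0^1(1-s)\Var^s(Y)\,ds .
\]
By the last claim of Lemma \ref{lem:kernel}, $-C\veps\le A\le CP+C\veps$. Differentiating the first expression in $t$ gives
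\[
\dot A=\la h_{\nu_t}-h_{\nu^*},\Gamma^1-\pi^*\ra+\la g^*,\Gamma^1-\Gamma^0\ra .
\]
By Lemma \ref{lem:kernel}(b), \eqref{eq:Y} and \eqref{eq:varY},
\[
t\la g^*,\Gamma^1-\Gamma^0\ra=\int_0^1\Big(t\Cov^s\big(Y,g^*+sY/t\big)-s\Var^s(Y)\Big)ds\le C\veps-cP .
\]
Put $\mathcal J=\iint\Phi\,d(\nu_t-\nu^*)\,d(\pi_t-\pi^*)$. Using \eqref{eq:TV}, we obtain
\begin{equation}\label{eq:A}
t\dot A\le t\mathcal J-cP+C\veps .
\end{equation}
We also have $\la\psi,\Gamma^1-\Gamma^0\ra=\int_0^1\Cov^s(\psi,Y)\,ds$. Applying this to $\psi=\Phi_i$, together with Lemma \ref{lem:kernel} and \eqref{eq:TV}, gives
\begin{equation}\label{eq:Wdot}
|\dot W(\theta_i)|=|\la\Phi_i,\pi_t-\pi^*\ra|\le C(\|Y\|+\log t)/t .
\end{equation}

\smallskip
\emph{Step 4: the learner's energy.} Let $\Lambda^0=\Lambda_t[V^*]$ and $\Lambda^1=\Lambda_t[\bar V_t]$, and define
\[
B=\log\la e^{-W},\Lambda^0\ra+\la W,\nu^*\ra+\KL(w^*\|w^0).
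\]
Then $\dot B=-\la V_t-V^*,\Lambda^1-\nu^*\ra-\la V^*,\Lambda^1-\Lambda^0\ra$. Define $e_i\ge0$ and $w\in\Delta_m$ by
\begin{equation}\label{eq:ew}
e_i=\frac1{2t}\nabla W(\theta_i)\cdot H_i^{-1}\nabla W(\theta_i),\qquad w_i\propto w_i^0\,e^{e_i-W(\theta_i)},
\end{equation}
and put $K=\KL(w^*\|w)$. Laplace's method (Lemma \ref{lem:laplace}) and \eqref{eq:TV} give
\begin{gather}
B=K+\sum_iw_i^*e_i+O(\veps),\qquad t\dot B=-t\mathcal J-\sum_iw_ie_i+O(\veps),\label{eq:B}\\
\dot y=w-w^*+O(\veps),\qquad t|\dot\xi|^2\le C\sum_iw_ie_i+C\veps .\label{eq:ydot}
\end{gather}
The terms $t\mathcal J$ cancel in the total energy $E=A+B$, and so
\begin{equation}\label{eq:E}
t\dot E\le-cP-\sum_iw_ie_i+C\veps .
\end{equation}
Since $\veps/t$ is integrable, $E$ is bounded above. Hence $K$ and $e_S:=\sum_{i\in S}e_i$ are bounded, and $w_i\ge c$ for $i\in S$. From \eqref{eq:ydot} we also get
\begin{equation}\label{eq:Xi}
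t\dot\Xi=-\Xi+2\xi\cdot\dot\xi\le-\tfrac12\Xi+C\sum_iw_ie_i+C\veps .
\end{equation}

\smallskip
\emph{Step 5: the cross term.} Inequality \eqref{eq:E} does not yet dissipate $K$. Define $u\in\R^m$ by $u_i=0$ for $i\notin S$ and
\[
u_i=\log(w_i^0/w_i^*)-W(\theta_i)-\mathrm{const}\qquad\text{for }i\in S,
\]
where the constant is chosen at each time so that $w^*\cdot u=0$. On $S$ we have $w_i\propto w_i^*e^{u_i+e_i}$, so $u$ is bounded.

Let $o=\sum_{i\notin S}w_i$, and let $\hat w\propto w^*e^u$. Then $|w-\hat w|\le C(o+e_S)$, and both vectors are bounded below on $S$. Moreover, $\KL(w^*\|\hat w)\le\KL(w^*\|\hat w)+\KL(\hat w\|w^*)=(\hat w-w^*)\cdot u$. Therefore there is a constant $C_1$ with
\begin{equation}\label{eq:K}
K\le(w-w^*)\cdot u+C_1(o+e_S).
\end{equation}

If $x\in\mathcal D$, then $\sum_ix_i\Phi_i$ is constant, so $\sum_ix_iW(\theta_i)=t\la\sum_ix_i\Phi_i,\bar\pi_t-\pi^*\ra=0$. With \eqref{eq:Iproj}, this shows that $u$ and $\dot u$ are orthogonal to $\mathcal D$.

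By Hoffman's bound \cite{Hoffman}, the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. We apply it to $w^*+y/t\in\Delta_m$ and $\mathcal K$. It yields $\hat y$ with $y-\hat y\in\mathcal D$ and, by \eqref{eq:Yexp},
\[
|\hat y|\le C\Big\|\sum_iy_i\Phi_i\Big\|\le C\big(\|Y\|+|\xi|+\log t\big).
\]
Set $I=y\cdot u+C_1\sum_{i\notin S}y_i$. Replacing $y$ by $\hat y$ does not change $I$, so $|I|/t\le C\veps$. By \eqref{eq:ydot}, \eqref{eq:K} and \eqref{eq:Wdot},
\begin{equation}\label{eq:I}
\dot I=(w-w^*)\cdot u+C_1o+\hat y\cdot\dot u+O(\veps)\ge K-C(e_S+P+\Xi+\veps).
\end{equation}

\smallskip
\emph{Step 6: conclusion.} Let $\LL=E+a_1\Xi-a_2I/t$. Choose $a_1>0$ small, and then $a_2>0$ much smaller. Since $\sum_iw_ie_i\ge ce_S$, inequalities \eqref{eq:E}, \eqref{eq:Xi} and \eqref{eq:I} give
\[
t\dot\LL\le-c(P+\Xi+e_S+K)+C\veps .
\]
Steps 3 and 4 give $K-C\veps\le\LL\le C(P+\Xi+e_S+K+\veps)$. Thus $t\dot\LL\le-\beta'\LL+Ct^{-1/3}$ for some $\beta'\in(0,\frac13)$, and so $K\le Ct^{-\beta'}$.

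By Pinsker's inequality and Lemma \ref{lem:laplace}, $|\nu_t(\Theta_i)-w_i^*|\le Ct^{-\beta'/2}$ and $\la V^*,\nu_t\ra\le C\log t/t$. Hence $W_1(\nu_t,\nu^*)\le Ct^{-\beta'/2}$. Proposition \ref{prop:adv} controls $\pi_t$. The bound on the gap follows because $\UU$ is Lipschitz for $W_1$.
\end{proof}

\section{Long term behavior of the particle system}\label{sec:fin}

We write $\E_n$ and $\Prob_n$ for sample means and frequencies. Let $j(\alpha)$ be the first index that maximizes $(G\alpha)_j$, and let $q_n(\alpha)$ be the sample mean of row $j(\alpha)$ of $G$. This is a subgradient of $F_n$ at $\alpha$. Gradients are taken modulo multiples of $(1,\dots,1)$. By Lemma \ref{lem:conc}, $\nabla F$ is Lipschitz and, with probability at least $1-1/n$, the following hold for all $\alpha,\alpha'\in\Delta_M$ and $s\ge0$:
\begin{gather}
\Prob_n(\sep(G\alpha)\le s)\le C(s+\gamma),\qquad|q_n(\alpha)-\nabla F(\alpha)|\le C\sqrt\gamma,\label{eq:c1}\\
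|(q_n-\nabla F)(\alpha)-(q_n-\nabla F)(\alpha')|\le C\big(\sqrt{\gamma|\alpha-\alpha'|}+\gamma\big).\label{eq:c2}
\end{gather}
We work on this event. For $n=\infty$ these bounds hold with $\gamma=0$.

\begin{proof}[Proof of Theorem \ref{thm:3}]
\emph{Step 1: the empirical risk.} Let $\hat\alpha$ minimize $F_n$. By convexity and Assumption \ref{as:fin}, $F(\alpha)-F(\alpha^*)\ge c|\alpha-\alpha^*|^2$ on $\Delta_M$. By \eqref{eq:c1}, the function $F_n-F$ is $C\sqrt\gamma$-Lipschitz. Hence $|\hat\alpha-\alpha^*|\le C\sqrt\gamma$, and $\hat\alpha$ is interior for large $n$.

Zero is then a subgradient of $F_n$ at $\hat\alpha$. Two subgradients at a point differ only through data points with ties, so \eqref{eq:c1} gives $|q_n(\hat\alpha)|\le C\gamma$. By \eqref{eq:c2},
\begin{equation}\label{eq:qn}
q_n(\hat\alpha+X)=\nabla F(\hat\alpha+X)-\nabla F(\hat\alpha)+O\big(\sqrt{\gamma|X|}+\gamma\big).
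\end{equation}
Put $D(X)=F_n(\hat\alpha+X)-F_n(\hat\alpha)\ge0$. Integrating \eqref{eq:qn} along a segment and using Young's inequality, we get
\begin{equation}\label{eq:D}
c|X|^2-C\gamma^2\le D(X)\le C(|X|^2+\gamma^2).
\end{equation}

\smallskip
\emph{Step 2: the energy.} From now on $X=\bar\alpha_t-\hat\alpha$ and $K=\KL(\hat\alpha\|\alpha_t)$. We have $\omega_{ij}(t)\propto\omega_{ij}(0)e^{t(G_i\bar\alpha_t)_j}$. Define
\[
E=K+\E_n\Big[\log\sum_j\omega_j(0)e^{t(G\bar\alpha_t)_j}-\log\omega_{j(\hat\alpha)}(0)\Big]-tF_n(\hat\alpha).
\]
Since $\dot K=(\hat\alpha-\alpha_t)\cdot q$, we find $\dot E=q\cdot\hat\alpha-F_n(\hat\alpha)$. The inequality $q\cdot\alpha\le F_n(\alpha)$ holds for all $\alpha$. Applying it at $\hat\alpha$ and at $\bar\alpha_t$ gives
\begin{equation}\label{eq:Edot}
\dot E\le0,\qquad\dot E\le D(X)-q\cdot X .
\end{equation}
By \eqref{eq:c1}, $\E_ne^{-t\sep(G\bar\alpha_t)}\le C(t^{-1}+\gamma)$ and $\Prob_n(j(\bar\alpha_t)\ne j(\hat\alpha))\le C(|X|+\gamma)$. Therefore, for $t\ge1$,
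\begin{equation}\label{eq:soft}
q=q_n(\bar\alpha_t)+O(t^{-1}+\gamma),\qquad E=K+tD(X)+O(|X|+t^{-1}+\gamma).
\end{equation}
As $E\le E(0)\le C$, both $K$ and $tD(X)$ are bounded. So the entries of $\alpha_t$ are bounded below, and by \eqref{eq:D},
\begin{equation}\label{eq:X}
|X|\le C(t^{-1/2}+\gamma).
\end{equation}

\smallskip
\emph{Step 3: damping until time $\gamma^{-4/3}$.} Let $Q=\frac t2X\cdot\nabla^2F(\hat\alpha)X$, which is comparable to $t|X|^2$. Put
\[
\mathrm{Err}=t|X|\big(|X|^2+\sqrt{\gamma|X|}+\gamma\big)+|X|+t^{-1}+\gamma .
\]
By \eqref{eq:qn} and \eqref{eq:soft}, up to errors $O(\mathrm{Err})$ we have $tD(X)=Q$, $tq\cdot X=2Q$ and $E=K+Q$.

Let $I=tX\cdot\log(\alpha_t/\hat\alpha)$ and $J=(\alpha_t-\hat\alpha)\cdot\log(\alpha_t/\hat\alpha)$, with logarithms taken entrywise. Then $|I|/t\le C|X|$ and $\dot I=J-tq\cdot X$. Define
\[
\LL=E-\frac I{4t}+t^{-1/2},\qquad\mathsf e=K+Q+t^{-1/2}.
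\]
Using \eqref{eq:Edot}, we obtain
\begin{equation}\label{eq:Ldot}
\LL=\mathsf e+O(\mathrm{Err}),\qquad t\dot\LL\le-\tfrac12Q-\tfrac14J-\tfrac12t^{-1/2}+C\,\mathrm{Err}.
\end{equation}

Let $t\le\gamma^{-4/3}$. We have $|X|\le C\sqrt{\mathsf e/t}$ and $\mathsf e\ge t^{-1/2}$, and $|X|\le Ct^{-1/2}$ by \eqref{eq:X}. These imply
\[
t|X|^3+|X|+t^{-1}+\gamma\le Ct^{-1/4}\mathsf e,\qquad t|X|^{3/2}\gamma^{1/2}\le Ct^{3/8}\gamma^{1/2}\mathsf e,\qquad t|X|\gamma\le Ct^{3/4}\gamma\,\mathsf e .
\]
So $\mathrm{Err}\le C\veps_t\mathsf e$, where $\veps_t=t^{-1/4}+t^{3/8}\gamma^{1/2}$. Let $t_0$ be a large constant and $t_1=c_0\gamma^{-4/3}$, with $c_0$ a small constant. On $[t_0,t_1]$ we then have $\mathsf e/2\le\LL\le2\mathsf e$. Moreover, $\int_{t_0}^{t_1}\veps_t\,dt/t\le C$.

Since $J\ge K$, \eqref{eq:Ldot} gives $t\dot\LL\le(-\frac14+C\veps_t)\LL$, and so $K\le Ct^{-1/4}$ on $[t_0,t_1]$. Taylor expansion gives $J\ge2K-CK^{3/2}$. Inserting both facts in \eqref{eq:Ldot}, we get
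\[
t\dot\LL\le\big(-\tfrac12+C\veps_t+Ct^{-1/8}\big)\LL .
\]
Integrating, and using Step 2 on $[1,t_0]$, we conclude that
\begin{equation}\label{eq:early}
K+t|X|^2+|E|\le Ct^{-1/2}\qquad\text{for }1\le t\le t_1 .
\end{equation}

\smallskip
\emph{Step 4: later times.} For $t\ge t_1$ we have $E(t)\le E(t_1)\le C\gamma^{2/3}$. By \eqref{eq:soft} and \eqref{eq:X},
\begin{equation}\label{eq:late}
K+tD(X)\le C\gamma^{2/3}\qquad\text{for }t\ge t_1 .
\end{equation}
The bound on $|\alpha_t-\alpha^*|$ follows from \eqref{eq:early}, \eqref{eq:late}, Pinsker's inequality and Step 1. For the gap, \eqref{eq:D} gives $F_n(\alpha_t)-F_n(\hat\alpha)\le C(K+\gamma^2)$. The formula for $\omega_{ij}(t)$ gives $q\cdot\bar\alpha_t\ge F_n(\bar\alpha_t)-C/t\ge F_n(\hat\alpha)-C/t$. Finally, by \eqref{eq:qn}, \eqref{eq:soft} and \eqref{eq:X}, the entries of $q$ differ from each other by at most $C(t^{-1/2}+\gamma)$.
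\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4}]
The solution has the form $\alpha_\theta\propto e^{\theta u}$ and $\omega_{i\tz}\propto e^{\tz(a+tz_i)}$, where
\[
\dot a=\tanh u,\qquad\dot u=-\E_n\tanh(a+tz).
\]
This vector field has zero divergence, so its flow preserves area. Fix a sample for which \eqref{eq:c1} and \eqref{eq:c2} hold, and put $\hat s=\hat\alpha_1-\hat\alpha_{-1}$. Then $|a_t-t\hat s|\le1+2t|X|$.

If $n=\infty$, \eqref{eq:early} gives $t|X|\le CR_t$ with $R_t=t^{1/4}$. If $n$ is odd, then $F_n=\E_n|s+z|+\mathrm{const}$ has slopes of size at least $1/n$ on both sides of its minimizer. Hence $|X|\le CnD(X)$. Now \eqref{eq:early} and \eqref{eq:late} give $t|X|\le CR_t$ for all $t\ge1$, with $R_t=n\gamma^{2/3}=n^{1/3}(\log n)^{2/3}$.

These bounds are uniform in $(a_0,u_0)\in[-1,1]^2$. For small $\delta$, the initial conditions with $|\alpha_t-\alpha^*|\le\delta$ are therefore mapped into a rectangle with sides $CR_t$ and $C\delta$. So they have area at most $CR_t\delta$. Taking $\delta=\epsilon/R_t$ proves both inequalities.

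The same argument applies with $\hat\alpha$ in place of $\alpha^*$. For odd $n$ we have $X\to0$, so $\hat\alpha$ is the only possible limit of $\alpha_t$. By Fatou's lemma, the initial conditions for which $\alpha_t\to\hat\alpha$ have area at most $Cn\gamma^{2/3}\delta$ for every small $\delta>0$. They thus form a null set.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the fixed marginal in adversarial training stabilizes ascent-descent dynamics. When the data have a density, the adversary slows down by itself and absorbs the learner's oscillations, so that time averages are not needed. With a finite sample, cycles can remain, and up to logarithms their size is $n^{-1/3}$.

Several questions remain open. As in \cite{GT}, our transport rate is integrable. Theorem \ref{thm:2} needs it to decay quickly, and Theorem \ref{thm:3} is for frozen positions. We prove nothing about constant transport rates or about discrete time. The exponents $\beta$ in Theorems \ref{thm:1} and \ref{thm:2} depend on the problem, and we have not tracked how the constants depend on the dimension or on the number of particles. Finally, we do not know whether the Hessian condition in Theorem \ref{thm:2} can be removed when $\Theta$ is a continuum.

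\appendix

\section{Auxiliary results and computations}

\subsection{Laplace's method with a growing perturbation}

We use the notation of the proof of Theorem \ref{thm:2}, with $p=0$ if $\Theta$ is finite.

\begin{lemma}\label{lem:laplace}
Suppose that $\|W\|_{C^2(\Theta)}\le C\sqrt{t\log t}$. Let $\Lambda=\Lambda_t[V^*+W/t]$, and define $e_i,w_i$ by \eqref{eq:ew}. Then, for large $t$ and with $\veps=t^{-1/3}$,
\begin{gather*}
\log\la e^{-W},\Lambda_t[V^*]\ra=\log\sum_iw_i^0e^{e_i-W(\theta_i)}+O(\veps),\qquad\Lambda(\Theta_i)=w_i+O(\veps),\\
t\la V^*,\Lambda\ra=\frac p2+\sum_iw_ie_i+O(\veps),\qquad t\Big|\int_{\Theta_i}(\theta-\theta_i)\,d\Lambda\Big|^2\le Cw_ie_i+C\veps .
\end{gather*}
\end{lemma}

\begin{proof}
If $\Theta$ is finite, points other than the $\theta_i$ carry exponentially small mass, and the claims follow. Otherwise, each $\theta_i$ is interior to $\Theta'$, and we substitute $\theta=\theta_i+\zeta/\sqrt t$ on $\Theta_i\cap\Theta'$. For $|\zeta|\le\log t$,
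\[
-tV^*-W+r^\Theta=r^\Theta(\theta_i)-W(\theta_i)-\tfrac12\zeta\cdot H_i\zeta-\zeta\cdot\nabla W(\theta_i)/\sqrt t+O(t^{-1/2}\log^3t).
\]
For $|\zeta|\ge\log t$, both the exponent and this quadratic approximation are at most
\[
C-W(\theta_i)-c|\zeta|^2+C|\zeta|\sqrt{\log t}\le C-W(\theta_i)-c|\zeta|^2/2 .
\]
So this region contributes less than any power of $t$ in relative terms, also after weighting by $|\zeta|^2$. The integral over the cell is therefore
\[
(2\pi/t)^{p/2}(\det H_i)^{-1/2}e^{r^\Theta(\theta_i)+e_i-W(\theta_i)}\big(1+O(t^{-1/2}\log^3t)\big).
\]
Likewise, up to $O(t^{-1/2}\log^5t)$, the first two conditional moments of $\zeta$ are those of the Gaussian with mean $-H_i^{-1}\nabla W(\theta_i)/\sqrt t$ and covariance $H_i^{-1}$. Under this Gaussian, $\frac12\zeta\cdot H_i\zeta$ has mean $p/2+e_i$. Since $e_i\le C\log t$, the four estimates follow.
\end{proof}

\subsection{Concentration estimates for Section \ref{sec:fin}}

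\begin{lemma}\label{lem:conc}
Under Assumption \ref{as:fin}, $\nabla F$ is Lipschitz, and \eqref{eq:c1} and \eqref{eq:c2} hold with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Ties have probability zero, so $\nabla F(\alpha)$ is the expectation of row $j(\alpha)$ of $G$. The difference between rows $j(\alpha)$ and $j(\alpha')$ is bounded, and it vanishes unless $\sep(G\alpha)\le C|\alpha-\alpha'|$. Its mean and its variance are thus $O(|\alpha-\alpha'|)$. In particular, $\nabla F$ is Lipschitz.

Take a $1/n$-net of $\Delta_M$, and let $s$ range over the multiples of $1/n$ in a bounded interval. This leaves polynomially many sample means to control. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ each of them is within $C(\sqrt{\gamma\sigma^2}+\gamma)$ of its expectation, where $\sigma^2$ is the variance of one term. This gives \eqref{eq:c1} and \eqref{eq:c2} on the net.

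The first bound in \eqref{eq:c1} extends to all $\alpha$ and $s$, because $\sep(G\alpha)$ is Lipschitz in $\alpha$. It implies that $q_n$ changes by at most $C\gamma$ when $\alpha$ moves by $1/n$. This extends the other two bounds.
\end{proof}

\end{document}
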